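# Laslett's line segment problem without grouping

Claude

*Autonomous unpublished manuscript*

Line segments are observed through the intersection of a random set and a growing square, and pieces of the same segment cannot be matched. Van Zwet (2004) treated the pieces as independent and proved that the resulting nonparametric maximum likelihood estimator of the length distribution is consistent in probability on $[0,\tau]$. He assumed the orientation distribution known and grouped all pieces longer than $\tau$. We remove both restrictions. Suppose that the set and the segments are jointly ergodic, and that the set has finite mean perimeter and does not affect the segment intensity. Then the ungrouped estimator is almost surely consistent, uniformly on compact intervals below the longest chord of the set, and on the whole half-line if chord lengths are unbounded. For Poisson segments independent of the set, we prove a functional central limit theorem at the parametric rate, on compact intervals within the range of observable lengths. This requires a continuous length distribution, finite chords, a second-moment condition and a tail condition. The random set need not be mixing.

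*Keywords:* comparison principle; ergodic random set; nonparametric maximum likelihood estimation; quenched central limit theorem

## 1. Introduction

Fractures in a rock surface can be seen only where the rock is exposed. If the exposed region is not convex, one fracture may appear as several pieces, and a map does not show which pieces belong together. Estimating the length distribution $F$ from such data is a version of the line segment problem of Laslett (1982).

For Poisson segments on the line, observed through an interval, Wijers (1995) proved consistency of the nonparametric maximum likelihood estimator (NPMLE). Van der Laan (1996) obtained asymptotic normality and efficiency after a grouping of the data, and van der Laan (1998) considered two intervals. Wijers (1997) also treats convex planar windows, where a segment leaves at most one piece. For expanding convex windows, Heinrich and Pawlas (2008) give limit theorems for Horvitz–Thompson estimators based on fully visible objects. Pawlas and Zikmundová (2019) compare the available estimators by simulation.

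The closest work is van Zwet (2004), whose window is an ergodic random set intersected with a square of side $n$. He uses the likelihood that would be correct if the pieces were independent, takes the orientation distribution $J$ as known, and groups the pieces longer than a fixed $\tau$. His Theorem 2 states that the estimators of $F|_{[0,\tau]}$ and of the mean length $\mu$ converge in probability. It gives no rate. Gill and Keiding (2010) suggest that in the plane some regularization may be necessary to reach the parametric rate.

We study the estimator with no grouping or other regularization, and with $J$ either known or estimated jointly. Under joint ergodicity and the other standing assumptions of Section 2, Theorem 1 gives almost sure consistency on every compact interval below the longest chord of the random set. Beyond that chord the distribution of the pieces does not identify $F$. If censoring does not vanish in the limit, the theorem also covers $\mu$ and gives an error bound valid under any dependence. Theorem 2 gives a Gaussian limit for $n(\hat\mu-\mu,\hat F-F)$, on compact intervals within the range of piece lengths, for Poisson segments under conditions (B1)–(B3) of Section 5. The pieces are still dependent in that setting, and the limit holds for almost every realization of the random set. Our results concern the ungrouped estimator, not the one with fixed $\tau$, and we make no claim of efficiency.

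In Section 3 we reduce the score equations to two equations that preserve order. In Section 4 we show that an error in $\hat\mu$ then propagates to ever larger lengths, until it exceeds what the remaining pieces allow. In Section 5 we bound the probability that noise interrupts this propagation. Comparison arguments for order-preserving systems go back to Kamke (1932). The use of a data-dependent pilot is borrowed from Murphy (1994), Wijers (1995) and van Zwet (2004).

## 2. Notation and statement of the problem

Write $[\vec s,x,\theta]$ for the segment with starting point $\vec s\in\mathbb R^2$, length $x>0$ and orientation $\theta\in(-\pi/2,\pi/2]$. Let $\Phi$ be a point process of segments and $\mathcal W$ a random closed set. Put $B_n=[-n/2,n/2]^2$ and $W_n=\mathcal W\cap B_n$. We assume throughout:

**(A1)** The pair $(\Phi,\mathcal W)$ is stationary and ergodic. Given $\mathcal W$, the process $\Phi$ has intensity measure $\Pi=\lambda\,d\vec s\,dF(x)\,dJ(\theta)$, where $\lambda>0$ and $F$ has finite mean $\mu$.

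**(A2)** The area fraction $w=\Pr(0\in\mathcal W)$ is positive, and $\mathcal W$ has finite mean perimeter per unit area. Perimeter means the total variation of the indicator function.

The conditioning in (A1) is immaterial if $\Phi$ and $\mathcal W$ are independent.

By the slicing theorem for functions of bounded variation (Ambrosio *et al.* 2000, Section 3.11), almost every line of a given orientation meets $\mathcal W$, up to a null set, in a locally finite union of disjoint non-degenerate closed intervals. We call these *chords*, and define the chords of $W_n$ likewise. Let $n^2\kappa_n(\theta)$ be the number of chords of $W_n$, integrated over the lines of orientation $\theta$. By the same theorem, $2n^2\kappa_n(\theta)$ is the variation of $\mathbf 1_{W_n}$ in direction $\theta$. Put $w_n=|W_n|/n^2$.

A *piece* is a non-degenerate intersection of a segment with a chord on its line. Its type $\delta\in\{0,1,2\}$ is its number of censored ends. We observe $W_n$ and the lengths, types and orientations $(Y_i,\delta_i,\Theta_i)$ of the pieces in $W_n$. From these we wish to estimate $F$, $\mu$, $\lambda$ and $J$.

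Let $N$ be the measure with mass $n^{-2}$ at each observed triple, and let $N_\delta$ be the length marginal of its part of type $\delta$. We write $N(\phi)=\int\phi\,dN$ and $\bar N_\delta(x)=N_\delta(x,\infty)$, and use the same notation for other measures. Integrals $\int_a^b$ are over $(a,b]$, $\|\cdot\|$ is the uniform norm, and $C$ is a constant that may change between appearances.

## 3. A nonparametric estimator

### 3.1. Reparametrization

Define $S=1-F$, $R(x)=\mu-\int_0^xS(y)\,dy$, and

$$A_n(x)=\frac{\lambda}{n^2}\int\big|\{\vec s:[\vec s,x,\theta]\subset W_n\}\big|\,dJ(\theta),\qquad A_\infty(x)=\lambda\int\Pr([0,x,\theta]\subset\mathcal W)\,dJ(\theta).\tag{1}$$

The longest possible chord and the longest possible piece are

$$\ell=\sup\{x:A_\infty(x)>0\},\qquad \zeta=\sup\{x:A_\infty(x)S(x)>0\}.$$

Both may be infinite. Since $\mathrm EA_n\le A_\infty$, almost surely $A_n$ vanishes beyond $\ell$.

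Take $A=A_n$, and let $K=-A'$, with right derivatives. Then $A(x)=\lambda\int(l-x)_+\,d\nu_n(l)$ and $K(x)=\lambda\nu_n(x,\infty)$, where $\nu_n$ is the chord length measure of $W_n$, averaged over $J$ and divided by $n^2$.

Slide a segment of length $x$ along a chord of length $l$. The positions giving type 0 have measure $(l-x)_+$, and those giving type 2 have measure $(x-l)_+$. Those giving type 1 with length in $dy$ have measure $2\,dy$ for $y<\min(x,l)$. Hence $P=P^n:=\mathrm E(N\mid\mathcal W)$ satisfies

$$dP_0=A\,dF,\qquad dP_1=2KS\,dy,\qquad dP_2=-R\,dK,\tag{2}$$

as in equations (13)–(15) of van Zwet (2004). Its orientation marginal is $\lambda(w_n+\mu\kappa_n)\,dJ$. With

$$u=AS,\qquad v=KR,\qquad q=KS,\qquad Q(x)=\int_x^\infty q(y)\,dy,$$

the product rule turns (2) into

$$\bar P_0=u-Q,\qquad \bar P_1=2Q,\qquad \bar P_2=v-Q.\tag{3}$$

We use the following form of the spatial ergodic theorem (Nguyen and Zessin 1979). For a stationary ergodic random measure of finite intensity, the mass of $B_n$ divided by $n^2$ tends to the intensity, almost surely and in mean.

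**Lemma 1.** *Almost surely, $w_n\to w$, $\kappa_n$ tends uniformly to a deterministic function $\kappa$, and $A_n\to A_\infty$ locally uniformly, with $A_n'\to A_\infty'$ boundedly and almost everywhere. There is a finite measure $P^\infty$ such that $N(\phi)\to P^\infty(\phi)$ almost surely for every bounded measurable $\phi$, and $\|\bar N_\delta-\bar P^\infty_\delta\|\to0$ almost surely. It satisfies (2) and (3) with $A=A_\infty$, and has orientation marginal $\lambda(w+\mu\kappa)\,dJ$.*

**Proof.** The directional variation of $\mathbf 1_{W_n}$ differs by $O(n)$ from that of $\mathbf 1_{\mathcal W}$ inside $B_n$. The ergodic theorem therefore gives convergence of $w_n$, of $\kappa_n(\theta)$ for fixed $\theta$, and of $A_n(x)$ for fixed $x$. Directional variation is a seminorm in the direction vector, so $\kappa_n$ converges uniformly. The $A_n$ are convex with bounded slopes, which gives the assertions about them.

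Let $P^\infty$ be the intensity per unit area of the marked pieces of $\Phi$ in $\mathcal W$, located at their starting points. Its total mass is at most that of $\mathrm EP^1$, hence finite. Among the pieces meeting $\partial B_n$, those of length at most $L$ start within distance $L$ of $\partial B_n$, so their number is $o(n^2)$. Each one longer than $L\ge1$ has at least unit length inside $B_{n+2}$. The mean length per unit area of the pieces longer than $L$ tends to zero as $L\to\infty$, because $\lambda\mu<\infty$. Thus $o(n^2)$ pieces meet $\partial B_n$, almost surely and in mean.

It follows that $N(\phi)\to P^\infty(\phi)$ in both senses. The Glivenko–Cantelli argument gives uniform convergence of the tails. Taking expectations and limits in the formulas for $P^n$, and using right-continuity, identifies $P^\infty$. □

These formulas show that $P^\infty$ depends on $F$ only through $F|_{[0,\ell)}$ and $\mu$.

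Put $\bar\kappa=\int\kappa\,dJ$. For $m>0$ define

$$k^n_m(\theta)=\frac{m\kappa_n(\theta)}{w_n+m\kappa_n(\theta)},\qquad k_m(\theta)=\frac{m\kappa(\theta)}{w+m\kappa(\theta)}.$$

Comparing the total mass $u(0)+v(0)$ with that of the orientation marginal gives

$$v(0)=P^n(k^n_\mu)\ \text{ if }A=A_n,\qquad v(0)=P^\infty(k_\mu)=\lambda\mu\bar\kappa\ \text{ if }A=A_\infty.\tag{4}$$

### 3.2. The likelihood

If the pieces formed a Poisson process, their log-likelihood would be

$$\sum_i\log\big(\lambda J\{\Theta_i\}\mathcal L_i\big)-\lambda n^2\int(w_n+\mu\kappa_n)\,dJ,\tag{5}$$

where $\mathcal L_i$ equals $F\{Y_i\}$, $S(Y_i-)$ or $R(Y_i)$ according as $\delta_i=0$, 1 or 2. The NPMLE $(\hat\lambda,\hat F,\hat\mu,\hat J)$ is any measurable choice of maximizer over $\lambda>0$, all distributions $F$ and $J$, and finite $\mu\ge\int x\,dF$. Allowing strict inequality closes the model; the excess plays the role of van Zwet's parameter $H$. Maximization over $\lambda J$ gives

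$$\hat\lambda\hat J(I)=N\Big(\frac{\mathbf 1\{\theta\in I\}}{w_n+\hat\mu\kappa_n(\theta)}\Big).\tag{6}$$

If $J$ is known, we drop the factors $J\{\Theta_i\}$ and put $\hat J=J$. This is van Zwet's criterion with $\tau$ larger than the diameter of $B_n$. In this case $\kappa_n$ and $\kappa$ are to be replaced by their $J$-averages in $k_m^n$, $k_m$ and the formulas for the estimator, and (6) is used only for the set of all orientations. Equation (4) remains true, and everything below covers both cases.

### 3.3. Score equations

Put $\hat S=1-\hat F$, $\hat R(x)=\hat\mu-\int_0^x\hat S\,dy$ and $\hat\kappa=\int\kappa_n\,d\hat J$.

**Lemma 2.** *If there is a piece of type 0 or 1, then (5) has a maximizer. For every maximizer there is an absolutely continuous function $\hat Q$, decreasing to zero, such that*

$$\hat u:=\bar N_0+\bar N_1-\hat Q\ge0,\qquad \hat v:=\bar N_2+\hat Q\ge0,\tag{7}$$

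$$\hat u\,d\hat F=\hat S\,dN_0,\qquad \hat R\,\hat Q'=-\hat v\hat S,\qquad \hat v(0)=N(k^n_{\hat\mu}).\tag{8}$$

*Moreover, $\hat u=0$ wherever $\hat S=0$.*

**Proof.** Put $\Lambda=\lambda F$ and $c=\lambda(\mu-\int x\,dF)$. The three forms of $\lambda\mathcal L_i$ are $\Lambda\{Y_i\}$, $\Lambda[Y_i,\infty)$ and $c+\int(x-Y_i)_+\,d\Lambda$. By (6), it suffices to maximize $\sum_i\log\{\mathcal L_i/(w_n+\mu\kappa_n(\Theta_i))\}$, which is invariant under scaling of $(\Lambda,c)$. Deleting the mass of $\Lambda$ below $\min Y_i$ does not decrease this criterion. Neither does moving the mass above $\max Y_i$ to that point while keeping $\mu$ fixed. The remaining pairs with $\Lambda(0,\infty)+c=1$ form a weakly compact set on which the criterion is upper semicontinuous. So a maximum exists, and $\Lambda\ne0$ there.

At any maximizer define

$$\hat A(x)=\hat\lambda(w_n+\hat\kappa x)-\int_0^x\frac{dN_1(y)}{\hat S(y-)}-\int_0^x\frac{x-y}{\hat R(y)}\,dN_2(y),\qquad \hat K(x)=\hat\lambda\hat\kappa-\int_0^x\frac{dN_2}{\hat R}.$$

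Differentiate (5) with $\hat J$ fixed. Adding mass to $\Lambda$ at $x$ gives $\hat A(x)\ge0$. Rescaling $\Lambda$ on a Borel set gives $\hat A\,d\hat F=dN_0$. Varying $c$ gives $\hat K(\infty)\ge0$ and $\hat K(\infty)\hat R(\infty)=0$. By the product rule,

$$d(\hat A\hat S)=\hat K\hat S\,dx-dN_0-dN_1,\qquad d(\hat K\hat R)=-\hat K\hat S\,dx-dN_2.$$

Both products vanish at infinity, the first because $x\hat S(x)\to0$. Take $\hat Q(x)=\int_x^\infty\hat K\hat S\,dy$. Then $\hat u=\hat A\hat S$ and $\hat v=\hat K\hat R$. Finally, $\hat v(0)=\hat\lambda\hat\kappa\hat\mu=N(k^n_{\hat\mu})$ by (6). □

The first equation in (8) says that

$$\hat S(y)=\hat S(y-)\,\frac{\hat u(y)}{\hat u(y)+N_0\{y\}}\tag{9}$$

whenever the denominator is positive, and that $\hat F$ has no mass on $\{\hat u>0\}$ outside the atoms of $N_0$. Thus $\hat S$ is a product-limit estimator on every interval where $\hat u>0$.

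## 4. Consistency

Lemmas 3 and 4 are deterministic and apply with either $(A,P)=(A_n,P^n)$ or $(A,P)=(A_\infty,P^\infty)$. Lemma 3 reduces the problem to the behaviour of $\hat\mu$. Lemma 4 is the comparison principle that controls $\hat\mu$. Theorem 1 combines them.

Put $Z=N-P$, $D=\max_\delta\|\bar Z_\delta\|$ and $\Delta=Q-\hat Q$. We measure the error by

$$p=\hat u-\bar N_0-Q=\Delta+\bar Z_1,\qquad g=R-S\hat R/\hat S,\tag{10}$$

where $g$ is defined on $\{\hat S>0\}$. Note that $\hat v=v+\bar Z_2-\Delta$, and that

$$g(0)=\mu-\hat\mu,\qquad p(0)=\bar Z_1(0)+\bar Z_2(0)+v(0)-N(k^n_{\hat\mu}).\tag{11}$$

Let $u^*=\bar N_0+Q$, and define the pilot $S^*(x)=\prod_{y\le x}u^*(y)/(u^*(y)+N_0\{y\})$. The ratio $u^*/S^*$ has no jumps, and $q/u=K/A$. Hence

$$S^*(x)=\frac{u^*(x)}{u^*(0)}\exp\int_0^x\frac q{u^*}\,dy,\qquad S(x)=\frac{u(x)}{u(0)}\exp\int_0^x\frac qu\,dy.$$

Since $|u^*-u|\le D$ and $\int_0^xq/u^2\,dy\le1/u(x)$, we obtain, with an absolute constant,

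$$|S^*(x)/S(x)-1|\le CD/u(x)\qquad\text{if }u(x)>2D.\tag{12}$$

**Lemma 3.** *Suppose $u(t)>0$, and put $\eta=D+|\hat\mu-\mu|+|p(0)|$. There are $C$ and $\eta_0>0$ such that $\eta\le\eta_0$ implies*

$$|p|+|\Delta'|+|\hat S-S|+|\hat R-R|\le C\eta\quad\text{on }[0,t].$$

*They depend only on $t$, $F$, a lower bound for $u(t)$, and upper bounds for $A(0)$ and $K(0)$.*

**Proof.** Take $\eta_0$ small, and consider the initial interval on which the continuous functions $\Delta$ and $\hat R$ satisfy $|\Delta|\le u(t)/4$ and $\hat R\ge R(t)/2$. There $\hat u$ and $u^*$ are at least $u(t)/2$, and $\hat S$ is the product defining $S^*$ with $u^*+p$ in place of $u^*$. Comparing the logarithms of the factors and using (12) gives

$$|\hat S(x)-S(x)|\le C\big(D+\|\Delta\|_{[0,x]}\big).$$

Consequently $|\hat R(x)-R(x)|$ and $|\Delta'(x)|=|\hat v\hat S/\hat R-vS/R|(x)$ are at most $C(\eta+\|\Delta\|_{[0,x]})$. Gronwall's inequality gives $|\Delta|\le C\eta$. For small $\eta_0$, the interval therefore contains $[0,t]$. □

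For the comparison principle, fix $x_0\ge0$, a sign $s=\pm1$, and $\alpha,\beta>0$. Let $b=\beta$; if $R(\zeta)\ge6\beta$, we also allow $b=-3\beta$. The second choice is needed only at the end of Section 5. Put

$$r=R-sb,\qquad h=r-s\beta,\qquad T=\inf\{x\ge x_0:h(x)\le0\text{ or }6u(x)\le\alpha r(x)\},\tag{13}$$

and assume $T>x_0$. Then $T$ is finite and $T\le\zeta$. Checking the four choices of $(s,b)$ shows that

$$r\ge\max(\beta,R/2)\quad\text{and}\quad 0\le h\le2r\qquad\text{on }[x_0,T].$$

Define

$$f(x)=\int_{x_0}^x\bar Z_2\,d(1/r)+\big[\bar Z_1/r\big]_{x_0}^x,\qquad M(x)=\int_{x_0}^x\frac q{r^2}\,dy,$$

$$V=u^*+\frac{s\alpha r}{12},\qquad \Xi(x)=\frac{S(x_0)}{S(x)}\prod_{x_0<y\le x}\frac{V(y)}{V(y)+N_0\{y\}}.$$

Let $\pi_x$ be the measure $S(y)\,dy$ on $(x_0,x]$ plus an atom of size $h(x)$ at $x$. For right-continuous $\varphi$ of bounded variation, integration by parts gives

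$$\int_{x_0}^xh\,d\varphi=\int(\varphi-\varphi(x_0))\,d\pi_x.\tag{14}$$

**Lemma 4.** *Suppose that*

* (a) *$sf+bM>-\alpha$ on $[x_0,T]$;*
* (b) *$V(x)>0$ and $s\int_{x_0}^xh\,d\Xi>-\beta$ for $x\in[x_0,T)$;*
* (c) *if $6u(T)\le\alpha r(T)$, then $\bar Z_0(T)+\bar Z_1(T)\le\alpha r(T)/2$.*

*Then the following cannot all hold:*

$$\hat S(x_0)>0,\qquad sp(x_0)\ge2\alpha r(x_0),\qquad sg(x_0)\ge b+2\beta.\tag{15}$$

**Proof.** Assume (15). We show that the inequalities

$$\text{(I)}\quad sp>\alpha r,\qquad\qquad\text{(II)}\quad s(h\hat S-S\hat R)>0$$

sustain each other up to $T$.

Suppose (II) holds on $[x_0,x)$, where $x\le T$. On that interval $\hat R>0$ and $s(\hat S/\hat R-S/r)\ge0$. By (8), $s\Delta'\ge s(\hat vS/r-q)$. Substituting $\hat v=v+\bar Z_2-\Delta$ and $vS=qR$ gives

$$s(\Delta/r)'\ge bq/r^2+s\bar Z_2\,(1/r)'.$$

Integration yields $sp/r\ge2\alpha+bM+sf$. By (a), inequality (I) holds on $[x_0,x]$.

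Now suppose (I) holds on $[x_0,x]$, where $x<T$. Then $s(\hat u-V)>0$ there. With $c=\hat S(x_0)/S(x_0)$, equation (9) gives

$$s\hat S\ge s\,cS\Xi\qquad\text{on }[x_0,x].$$

Indeed, for $s=1$ we have $\hat u>0$, and for $s=-1$ any additional mass of $\hat F$ only decreases $\hat S$. The last inequality in (15) says that $s\hat R(x_0)/c\le sh(x_0)-\beta$. Hence, by (b),

$$\frac{s\hat R(x)}c\le sh(x_0)-\beta-s\int_{x_0}^xS\Xi\,dy=sh(x)\Xi(x)-\beta-s\int_{x_0}^xh\,d\Xi<\frac{sh(x)\hat S(x)}{cS(x)}.$$

So (II) holds at $x$, and by right-continuity slightly beyond $x$.

Together, the two steps give (II) on $[x_0,T)$ and (I) on $[x_0,T]$. By (7), we always have $-\bar N_0-Q\le p\le\bar N_1-Q$. If $6u(T)\le\alpha r(T)$, then (3) and (c) give

$$|p(T)|\le3u(T)+\bar Z_0(T)+\bar Z_1(T)\le\alpha r(T),$$

which contradicts (I). Otherwise $h(T)=0$, and this forces $s=1$. Since $u>\alpha\beta/6$ before $T$, we have $S(T-)>0$, so (II) gives $\hat R(T)=0$. Then $\hat S(T)=0$, $\hat u(T)=0$ and $p(T)\le0$. This again contradicts (I). □

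By Lemma 1 and the monotonicity of $k_m^n$ in $m$, the discrepancy

$$D_n=\max_\delta\|\bar N_\delta-\bar P^\infty_\delta\|+\sup_{\mu/2\le m\le2\mu}|N(k^n_m)-P^\infty(k_m)|$$

tends to zero almost surely. We can now state the first result.

**Theorem 1.** *Assume (A1) and (A2). Almost surely the NPMLE exists for all large $n$, and the following hold.*

* (i) *$\|\hat F-F\|_{[0,t]}\to0$ for every $t<\ell$. If $F(\ell-)=1$, in particular if $\ell=\infty$, then $\|\hat F-F\|_{[0,\infty)}\to0$.*
* (ii) *$\hat\lambda\to\lambda$, and the distribution function of $\hat J$ tends uniformly to that of $J$.*
* (iii) *If $\bar\kappa>0$, then $\hat\mu\to\mu$ and, for every $t<\zeta$,*
$$|\hat\mu-\mu|+\|\hat F-F\|_{[0,t]}=O\Big(\sqrt{D_n\log(1/D_n)}\Big).$$

**Proof.** Existence follows from Lemmas 1 and 2. Use $(A,P)=(A_\infty,P^\infty)$.

We start with (iii). Since $\bar\kappa>0$, there is $c_1>0$ such that $sP(k_\mu-k_{\mu-3s\beta})\ge c_1\beta$ for both signs and all small $\beta$. Take

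$$x_0=0,\qquad b=\beta=L\sqrt{D_n\log(1/D_n)},\qquad \alpha=c_1\beta/(8\mu),$$

with $L$ a large constant. For large $n$ we have $T>0$. By (4) and (11), the inequality $s(\mu-\hat\mu)\ge3\beta$ would then imply (15).

We check the conditions of Lemma 4. Because $D_n=o(\alpha\beta)$ and $|f|\le2D_n/\beta$, conditions (a) and (c) hold eventually. Also, $V\ge u/2-D_n>0$ on $[0,T)$. Since $s(\Xi-S^*/S)\ge0$, (12) and (14) give

$$s\int_0^xh\,d\Xi\ge-CD_n\int\frac{d\pi_x}u\ge-\frac{CD_n}\alpha\int\frac{d\pi_x}r\ge-\frac{CD_n}\alpha\Big(2+\log\frac{r(0)}\beta\Big).$$

For large $L$ this eventually exceeds $-\beta$, so (b) holds. Hence $|\hat\mu-\mu|<3\beta$ eventually. Now (11) and Lemma 3 prove (iii).

Next we show that $\|\hat Q-Q\|\to0$. If $\bar\kappa>0$, this follows from Lemma 3, monotonicity and $Q(\zeta-)=0$. If $\bar\kappa=0$, then $Q=0$ and $P$ is carried by type 0. Moreover $\hat\kappa\to0$, because almost surely $\kappa$ vanishes at the orientation of every segment. The proof of Lemma 2 gives $dN_0\le\hat\lambda(w_n+\hat\kappa x)\,d\hat F$, so

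$$\hat u(0)=\hat\lambda w_n\ge\int\frac{w_n\,dN_0(x)}{w_n+\hat\kappa x}\to P(1).$$

Thus $\hat Q(0)\le\hat v(0)=N(1)-\hat u(0)\to0$.

In both cases $\hat u\to u$ uniformly. Fix $t<\ell$ and a small $\epsilon>0$, and let $y=\inf\{x:u(x)\le\epsilon\}$. As in Lemma 3, (9) and (12) give $\hat S\to S$ uniformly on $[0,y)$. If $y\le t$, then (9) also gives

$$\hat S(y)\to S(y-)u(y)/u(y-)=S(y)\le\epsilon/A(t).$$

By monotonicity, $\limsup\|\hat S-S\|_{[0,t]}\le\epsilon/A(t)$. This proves the first claim of (i), and the second follows by monotonicity.

Finally, the right-hand side of (6) equals $N(\mathbf 1_I(1-k^n_{\hat\mu}))/w_n$. It tends to $\lambda J(I)$ by Lemma 1, using (iii) if $\bar\kappa>0$ and $N(k^n_{\hat\mu})=\hat v(0)\to0$ otherwise. The Glivenko–Cantelli argument completes (ii). □

The case $\bar\kappa=0$ occurs, for example, when $\mathcal W=\mathbb R^2$. We make no assertion about $\hat\mu$ in that case.

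## 5. Asymptotic normality

Let $\mathsf n(\gamma)$ be the number of pieces of a segment $\gamma$ in $\mathcal W$, and put $R_2(y)=\int_y^\infty R\,dx$. We add three assumptions.

**(B1)** $\Phi$ is a Poisson process independent of $\mathcal W$, and $F$ is continuous.

**(B2)** $A_\infty(x)\to0$ as $x\to\infty$, and $\mathrm E\int\mathsf n([0,1,\theta])^2\,dJ(\theta)<\infty$.

**(B3)** $\limsup_{y\uparrow\zeta}R_2(y)/(yR(y))<\infty$.

The first part of (B2) says that chords are finite, and it implies $\bar\kappa>0$. Condition (B3) implies that $F$ has finite variance, and is equivalent to this if $\zeta<\infty$. It holds for the gamma, Weibull and lognormal distributions, and for Pareto distributions with finite variance. No relation between the tails of $F$ and $A_\infty$ is assumed.

We condition on $\mathcal W$, use $(A,P)=(A_n,P^n)$, and write $\sigma=1/n$. By Lemma 10 in the Appendix, $Z/\sigma$ converges weakly to a centred Gaussian process $\mathbb G$. Lemmas 5 and 6 show that the conditions of Lemma 4 rarely fail. Lemma 7 linearizes the estimator in terms of $Z$ and $\hat\mu-\mu$. With the help of Lemma 8, these facts determine the limit of $n(\hat\mu-\mu)$.

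### 5.1. Bounds on the noise

Fix $x_*\in(0,\zeta)$. By (B3), $R_2(y)\le CyR(y)$ on $[x_*,\zeta)$. The constants in this subsection depend only on the constant in this inequality.

**Lemma 5.** *Let $0\le x_0\le t$ and $u(t)>0$. Suprema are over $x\in[x_0,t]$.*

(i) *If $x_0\ge x_*$, $r-R$ is constant and $r\ge R/2$ on $[x_0,t]$, then $\mathrm E\sup f(x)^2\le C\sigma^2M(t)$.*

(ii) *If $\omega\ge0$ is bounded and deterministic, and $\psi(y)$ is a measurable function of $(y,\bar N_0(y),\bar N_1(y))$, then*

$$\mathrm E\sup\Big(\int_{x_0}^x\frac{\omega\bar Z_0}{u^2}\,dP_0\Big)^2\le C\sigma^2\int_{x_0}^t\frac{\omega^2}{u^2}\,dP_0,\qquad \mathrm E\sup\Big(\int_{x_0}^x\psi\,dZ_0\Big)^2\le C\sigma^2\,\mathrm E\int_{x_0}^t\psi^2\,dP_0.$$

**Proof.** (i) Put $\phi_x(y)=\int_{x_0}^x\mathbf 1\{y>z\}\,d(1/r)(z)$. Then

$$f(x)=Z_1(\phi_x)+Z_2(\phi_x)-\int_{x_0}^xdZ_1/r.$$

Each term is indexed by an increasing family of non-negative functions. By Lemma 9, it suffices to bound the three variances at $x=t$.

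A segment has at most two pieces of type 1, so $\operatorname{var}Z_1(\phi)\le2\sigma^2P_1(\phi^2)$. We have $\int_{x_0}^tdP_1/r^2=2M(t)$. Since $Q\le KR\le2Kr$, we also have $P_1(\phi_t^2)\le\int_{x_0}^t(4Q/r)\,d(1/r)\le8M(t)$.

For type 2, consider a segment of length $X$, and let $j(y)$ count its type 2 pieces longer than $y$. The sum of $\phi_t$ over these pieces is $\int_{x_0}^tj\,d(1/r)$. Because $j(z)\le X/z$, the square of this sum is at most

$$2\int_{x_0}^tXj(y)\,\Omega(y)\,d(1/r)(y),\qquad\text{where}\quad\Omega(y)=\int_{x_0}^y\frac{d(1/r)(z)}z\le\frac2{yR(y)}+\int_{x_0}^y\frac{2\,dz}{z^2R(z)}.$$

In the last integral, the range $z\ge y/2$ contributes at most $2/(yR(y))$. On the remaining range, (B3) gives $z^{-2}/R\le CR/R_2^2$. That range therefore contributes at most $C/R_2(y/2)\le2C/(yR(y))$. Thus $\Omega(y)\le C/(yR(y))$.

The calculation leading to (2) also gives

$$\sigma^2\int Xj(y)\,d\Pi\le K(y)\int x(x-y)_+\,dF(x)=K(y)\{yR(y)+2R_2(y)\}\le CyK(y)R(y).$$

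Hence $\operatorname{var}Z_2(\phi_t)\le C\sigma^2\int_{x_0}^tK\,d(1/r)=C\sigma^2M(t)$.

(ii) The first integral is $Z_0(\phi_x)$, where now $\phi_x(y)=\int_{x_0}^x\mathbf 1\{y>z\}\,\omega u^{-2}\,dP_0(z)$. Since $\bar P_0\le u$, Hardy's argument gives

$$P_0(\phi_t^2)=2\int_{x_0}^t\phi_t\bar P_0\frac{\omega}{u^2}\,dP_0\le2P_0(\phi_t^2)^{1/2}\Big(\int_{x_0}^t\frac{\omega^2}{u^2}\,dP_0\Big)^{1/2}.$$

A segment with a piece of type 0 has no other piece. So $N_0/\sigma^2$ is a Poisson process independent of $N_1$, and Lemma 9 gives the first bound. If this process is run from right to left, conditionally on $N_1$, then $\psi$ is predictable. Doob's inequality for $\int_x^t\psi\,dZ_0$ gives the second bound. □

**Lemma 6.** *In the setting of (13), let $x_0\ge x_*$. If $b=-3\beta$, assume also that $6\beta M(T)\le\alpha$. Then (15) has probability at most $C\sigma^2/(\alpha\beta)$.*

**Proof.** Call an event *rare* if its probability is at most $C\sigma^2/(\alpha\beta)$. We show that the failure of each condition in Lemma 4 is rare. Since $u$ is continuous,

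$$\int_{x_0}^T\frac{dP_0}{u^2}\le\frac1{u(T)}\le\frac6{\alpha\beta}.\tag{16}$$

*Condition* (a). For $k\ge0$, let $t_k$ be the largest $x\le T$ with $\beta M(x)\le2^k\alpha$. If (a) fails, then $\|f\|_{[x_0,t_k]}\ge2^{k-1}\alpha$ for some $k$. By Lemma 5, the $k$th event has probability at most $C2^{-k}\sigma^2/(\alpha\beta)$. Sum over $k$.

*Condition* (c). The variance of $\bar Z_0(T)+\bar Z_1(T)$ is at most $4\sigma^2u(T)$, which is at most $\sigma^2\alpha r(T)$ in the relevant case. Apply Chebyshev's inequality and $r(T)\ge\beta$.

*Condition* (b). Let $\mathcal E$ be the event that $|\bar Z_0|\le u/4$ on $[x_0,T]$. The process $\bar Z_0$ has independent increments and variance at most $\sigma^2u$. Kolmogorov's inequality on the sets $\{2^k\le u/u(T)\le2^{k+1}\}$, together with (16), shows that the complement of $\mathcal E$ is rare.

Put $U=u+s\alpha r/12$, which lies in $[u/2,3u/2]$. On $\mathcal E$ we have $V=U+\bar Z_0\ge u/4$. Since $-d\log S=dP_0/u$, we also have $\Xi=\exp(s\Gamma-\chi)$ on $\mathcal E$, where

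$$\Gamma(x)=\int_{x_0}^x\frac{\alpha r\,dP_0}{12uU},\qquad \chi(x)=\int_{x_0}^x\Big(\psi\,dN_0-\frac{dP_0}U\Big),\qquad \psi=\sigma^{-2}\log\Big(1+\frac{\sigma^2}{\max(V,u/4)}\Big).$$

Here $\psi\le4/u$. On $\mathcal E$, expansion of the logarithm and of $1/V$ gives

$$d\chi=\psi\,dZ_0-\frac{\bar Z_0}{U^2}\,dP_0+\vartheta\,dP_0,\qquad |\vartheta|\le\frac{8\sigma^2}{u^2}+\frac{16\bar Z_0^2}{u^3}.$$

The bound for $|\vartheta|$ has mean at most $24\sigma^2/u^2$. By Lemma 5 and Markov's inequality, for bounded deterministic $\omega\ge0$, $t\le T$ and $y>0$,

$$\Pr\Big(\mathcal E,\ \sup_{x\le t}\Big|\int_{x_0}^x\omega\,d\chi\Big|\ge y\Big)\le C\sigma^2\int_{x_0}^t\Big(\frac{\omega^2}{y^2}+\frac\omega y\Big)\frac{dP_0}{u^2}.\tag{17}$$

Taking $\omega=y=1$ shows that $|\chi|\le1$ on $[x_0,T]$ outside a rare event.

Next put $H(x)=\int_{x_0}^xh\,d\Gamma$ and $\chi^*(x)=\sup_{y\le x}|\int_{x_0}^yh\,d\chi|$. Now let $t_k$ be the largest $x\le T$ with $H(x)\le2^k\beta$. From $h\le2r$, the Cauchy–Schwarz inequality and (16),

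$$\int_{x_0}^{t_k}\frac{h^2}{u^2}\,dP_0\le\frac{C2^k\beta}\alpha,\qquad \int_{x_0}^{t_k}\frac h{u^2}\,dP_0\le\frac{C2^{k/2}}\alpha.$$

With $\omega=h$, $t=t_k$ and $y=2^k\beta/30$, the bound in (17) is therefore at most $C2^{-k/2}\sigma^2/(\alpha\beta)$. Summing over $k$, we find that outside a rare event $\mathcal E$ occurs and

$$|\chi|\le1,\qquad \chi^*\le(\beta+H)/15\qquad\text{on }[x_0,T].\tag{18}$$

It remains to deduce (b) from (18). If $s=1$, then (14) and $\Xi-1\ge\Gamma-\chi$ give $\int_{x_0}^xh\,d\Xi\ge H(x)-\chi^*(x)>-\beta$.

If $s=-1$, then $h$ is positive and decreasing, and integration by parts gives $|\chi(y)|\le2\chi^*(x)/h(y)$ for $y\le x$. Hence

$$\int\chi^2\,d\pi_x\le\int_0^\infty\min\{1,2\chi^*(x)/z\}^2\,dz=4\chi^*(x).$$

As $e^{-\chi}-1\le-\chi+\chi^2$, (14) yields $\int_{x_0}^xh\,d(e^{-\chi})\le5\chi^*(x)$. Therefore

$$G(x):=\int_{x_0}^xh\,\{e^{-\chi}d\Gamma-d(e^{-\chi})\}\ge H(x)/e-5\chi^*(x)\ge-\beta/3.$$

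Since $e^{-\Gamma}$ decreases from 1, another integration by parts gives $-\int_{x_0}^xh\,d\Xi=\int_{x_0}^xe^{-\Gamma}\,dG\ge-\beta/3$. □

### 5.2. The limit distribution

The following definitions use the coefficients $u$, $q$ and $P_0$ belonging to $A_\infty$. On $[0,\zeta)$, put

$$M_0(x)=\int_0^x\frac{R^2}{u^2}\,dP_0,\qquad M_1(x)=\int_0^x\frac q{R^2}\,dy,$$

and write $M_i(\zeta)$ for the limits at $\zeta$. Let $c_0>0$ be the derivative of $m\mapsto P^\infty(k_m)$ at $\mu$.

Consider an input $z$ consisting of three bounded measurable functions $\bar z_\delta$ and a number $z(k_\mu)$. Define

$$\chi_z(x)=\int_0^x\frac{\bar z_0q}{u^2}\,dy-\Big[\frac{\bar z_0}u\Big]_0^x,\qquad f_0(x)=-\int_0^xR\,d\chi_z,\qquad f_1(x)=\int_0^x\bar z_2\,d(1/R)+\Big[\frac{\bar z_1}R\Big]_0^x.$$

Integrals against functions of unbounded variation are defined by integration by parts. For $\varepsilon\in\mathbb R$, consider the Volterra system

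$$\begin{aligned}\mathsf a(x)&=\mu^{-1}\{c_0\varepsilon+\bar z_1(0)+\bar z_2(0)-z(k_\mu)\}+\int_0^x\mathsf g\,dM_1+f_1(x),\\ \mathsf g(x)&=\varepsilon+\int_0^x\mathsf a\,dM_0+f_0(x).\end{aligned}\tag{19}$$

On every compact subinterval of $[0,\zeta)$, Picard iteration gives a unique bounded solution, linear and continuous in $(\varepsilon,z)$. Write it as $\varepsilon(a_*,g_*)+(a_z,g_z)$. The functions $a_*$ and $g_*$ are increasing, with

$$a_*\ge c_0/\mu+M_1,\qquad g_*\ge1+c_0M_0/\mu.\tag{20}$$

**Lemma 7.** *Put $\varepsilon=\mu-\hat\mu$ and $\eta=|\varepsilon|+\sigma$. For $t<\zeta$, uniformly on $[0,t]$,*

$$(p/R,\,g)=\varepsilon(a_*,g_*)+(a_Z,g_Z)+o_P(\eta),$$

$$\hat F-F=S\Big\{\chi_Z-\int_0^\cdot\frac{\varepsilon a_*+a_Z}R\,dM_0\Big\}+o_P(\eta).$$

**Proof.** Until the last step, all coefficients are those of $A_n$. Theorem 1 gives $\varepsilon\to0$, and Lemma 10 gives $D=O_P(\sigma)$. Also $\operatorname{var}Z(k^n_\mu-k_\mu)\le\|k^n_\mu-k_\mu\|^2\operatorname{var}Z(1)=o(\sigma^2)$. By (4), (11) and the mean value theorem,

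$$p(0)=c_0\varepsilon+\bar Z_1(0)+\bar Z_2(0)-Z(k_\mu)+o_P(\eta).$$

So the errors in Lemma 3 are $O_P(\eta)$. Expanding (9), with $\hat u=u+\bar Z_0+p$, gives

$$\log\frac{\hat S(x)}{S(x)}=-\int_0^x\frac{dZ_0}u+\int_0^x\frac{\bar Z_0+p}{u^2}\,dN_0+O_P(\eta^2).$$

Replacing $N_0$ by $P_0$ introduces the error $\int_0^x(\bar Z_0+\bar Z_1+\Delta)u^{-2}\,dZ_0$. The part containing $\bar Z_0+\bar Z_1$ is $O_P(\sigma^2)$ by Lemma 5(ii). The remaining part is $O_P(\eta\sigma)$, because $\Delta/u^2$ has supremum and variation $O_P(\eta)$. Since $d\chi_Z=dZ_0/u-\bar Z_0\,dP_0/u^2$, we get

$$\frac{\hat S}S-1=-\chi_Z+\int_0^\cdot\frac p{u^2}\,dP_0+O_P(\eta^2).\tag{21}$$

From (8) and (10) we have the exact identities

$$\frac{\hat S}S\,g=\varepsilon+\int_0^\cdot R\,d\Big(\frac{\hat S}S\Big),\qquad \Big(\frac\Delta R\Big)'=\frac{\hat vSg}{R^2(R-g)}+\bar Z_2\Big(\frac1R\Big)'.$$

Insert (21) in the first identity, integrating by parts to handle the remainder. In the second, the first term on the right equals $qg/R^2+O_P(\eta^2)$. Thus $(p/R,g)$ solves (19) with $z=Z$ and the coefficients of $A_n$, up to $o_P(\eta)$.

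By Lemma 1, on $[0,t]$ the function $u$ converges uniformly, and the measures $q\,dy$ and $P_0$ converge in total variation. Passing to the limiting coefficients therefore costs $o_P(\eta)$. Gronwall's inequality and (21) finish the proof. □

The system (19) has the form of a string equation, and its right endpoint is regular or singular according as $M_0(\zeta)+M_1(\zeta)$ is finite or infinite (cf. Kac and Krein 1974). We need no results from that theory, only the following fact.

**Lemma 8.** *If $M_0(\zeta)+M_1(\zeta)<\infty$, then $\zeta<\infty$ and $R(\zeta)>0$.*

**Proof.** Take $A=A_\infty$, and suppose that $R(x)\to0$ as $x\uparrow\zeta$. From $M_1(x)\ge K(x)\{1/R(x)-1/\mu\}$ we get $K\le CR$. By (B2), $A\le CR_2$. Since $dM_0=(R^2/A)\,d(1/S)$, integration by parts gives

$$M_0(\zeta)-M_0(x)\ge\frac1{CR_2(x)}\int_{(x,\zeta)}R^2\,d(1/S)\ge\frac1C\Big(2-\frac{R(x)^2}{S(x)R_2(x)}\Big).$$

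The left-hand side tends to zero, so $R^2\ge SR_2$ near $\zeta$. There $dM_0\ge C^{-1}d\log(1/S)$. But $S(\zeta-)=0$ because $F$ is continuous. Hence $M_0(\zeta)=\infty$, a contradiction. □

**Theorem 2.** *Assume (A1), (A2) and (B1)–(B3). The limit $\xi=\lim_{x\uparrow\zeta}a_{\mathbb G}(x)/a_*(x)$ exists in probability. For almost every realization of $\mathcal W$ and every $t<\zeta$, conditionally on $\mathcal W$,*

$$n\big(\hat\mu-\mu,\ \hat F-F\big)\ \rightsquigarrow\ \Big(\xi,\ S\Big\{\chi_{\mathbb G}-\int_0^\cdot\frac{a_{\mathbb G}-\xi a_*}R\,dM_0\Big\}\Big)\qquad\text{in }\mathbb R\times\ell^\infty[0,t].$$

*The limit is centred Gaussian. Its law does not depend on the realization, so the convergence also holds unconditionally. Joint asymptotic normality extends to $n(\hat\lambda-\lambda)$, and to $n(\hat J-J)(I)$ for finitely many given Borel sets $I$.*

**Proof.** Fix $x\in[x_*,\zeta)$ and $\alpha,\beta>0$. Apply Lemma 6 at $x_0=x$, with $(\alpha\sigma,\beta\sigma)$ in place of $(\alpha,\beta)$. For large $n$ we have $T>x$ and $2r(x)\le3R(x)$, and $\hat S(x)>0$ with probability tending to one. Hence

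$$\limsup_n\Pr\{sp(x)/R(x)>3\alpha\sigma,\ sg(x)>3\beta\sigma\}\le\frac C{\alpha\beta},\tag{22}$$

with $C$ independent of $x$. If $R(\zeta)>0$ and $24\beta\{M_1(\zeta)-M_1(x)\}<\alpha$, we may also use the second choice of $b$, because $r\ge R/2$ and Lemma 1 give $\limsup_n M(T)\le4\{M_1(\zeta)-M_1(x)\}$. In that case

$$\limsup_n\Pr\{sp(x)/R(x)>3\alpha\sigma,\ sg(x)>-\beta\sigma\}\le\frac C{\alpha\beta}.\tag{23}$$

By Lemma 7 and (20), the event $s(\mu-\hat\mu)>L\sigma$ implies the event in (22) with $\alpha=\beta=\sqrt L$, apart from a set whose upper limiting probability tends to zero as $L\to\infty$. Thus $n(\hat\mu-\mu)$ is tight.

Take any subsequence along which $(n(\hat\mu-\mu),nZ)$ converges weakly, say to $(\xi,\mathbb G)$. Put $\mathsf a=a_{\mathbb G}-\xi a_*$ and $\mathsf g=g_{\mathbb G}-\xi g_*$. By Lemma 7 and the portmanteau theorem, (22) and (23) hold for $(\mathsf a,\mathsf g)$ in place of $(p/R,g)/\sigma$. We claim that

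$$\mathsf a(x)/a_*(x)\to0\quad\text{in probability as }x\uparrow\zeta.\tag{24}$$

Let $f_0$ and $f_1$ correspond to $z=\mathbb G$. Lemma 5, with $r=\omega=R$ and $\psi=R/u$, and Fatou's lemma give

$$\mathrm E\|f_i-f_i(y)\|^2_{[y,x]}\le C\{M_i(x)-M_i(y)\},\qquad x_*\le y<x<\zeta,\quad i=0,1.\tag{25}$$

*Case 1: $M_0(\zeta)+M_1(\zeta)=\infty$.* By (20), $a_*g_*\to\infty$. The system (19) gives $d(\mathsf ag_*-\mathsf ga_*)=g_*\,df_1-a_*\,df_0$. As $a_*$ and $g_*$ increase, integration by parts yields

$$\Big|\frac{\mathsf a}{a_*}-\frac{\mathsf g}{g_*}\Big|(x)\le\frac{|\mathsf ag_*-\mathsf ga_*|(y)}{a_*(x)g_*(x)}+\frac{2\|f_1-f_1(y)\|_{[y,x]}}{a_*(x)}+\frac{2\|f_0-f_0(y)\|_{[y,x]}}{g_*(x)}.$$

For fixed $y$, the first term vanishes as $x\uparrow\zeta$. By (20) and (25), the other two have mean squares at most $C\{M_i(x)-M_i(y)\}/\{1+M_i(x)\}^2$. This tends to zero as $y\uparrow\zeta$, uniformly in $x>y$, whether $M_i(\zeta)$ is finite or not. So the difference of the two ratios tends to zero in probability.

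Now use (22) with $\alpha=\epsilon a_*(x)$ and $\beta=\epsilon g_*(x)$. The probability that both ratios exceed $3\epsilon$, or that both are below $-3\epsilon$, is at most $C/\{\epsilon^2a_*(x)g_*(x)\}$, which tends to zero. This proves (24).

*Case 2: $M_0(\zeta)+M_1(\zeta)<\infty$.* By (25) and Gronwall's inequality, $\mathsf g$ is almost surely bounded on $[0,\zeta)$. By Lemma 8, for any fixed $\alpha$ and $\beta$, the bound (23) applies when $x$ is near $\zeta$. Thus

$$\limsup_{x\uparrow\zeta}\Pr\{|\mathsf a(x)|>3\alpha\}\le\frac{C}{\alpha\beta}+\Pr\{\|\mathsf g\|_{[0,\zeta)}\ge\beta\}.$$

Letting $\beta\to\infty$ proves (24).

By (24), $\xi$ is the limit in probability of the linear functionals $a_{\mathbb G}(x)/a_*(x)$. So $(\xi,\mathbb G)$ is centred Gaussian, and its law does not depend on the subsequence. Lemma 7 now gives the stated convergence. The last assertion follows from Lemma 10 and the expansion of (6),

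$$\hat\lambda\hat J(I)-\lambda J(I)=Z\Big(\frac{\mathbf 1_I}{w+\mu\kappa}\Big)-(\hat\mu-\mu)\,P^\infty\Big(\frac{\mathbf 1_I\,\kappa}{(w+\mu\kappa)^2}\Big)+o_P(\sigma).\qquad\square$$

## Appendix. Sums over a Poisson process

We work under the assumptions of Section 5, conditionally on $\mathcal W$. For a function $\phi$ of pieces, let $\phi^{(n)}(\gamma)$ and $\phi^{(\infty)}(\gamma)$ be its sums over the pieces of the segment $\gamma$ in $W_n$ and in $\mathcal W$. Then

$$Z(\phi)=\sigma^2\int\phi^{(n)}\,d(\Phi-\Pi),\qquad \operatorname{var}Z(\phi)=\sigma^4\int(\phi^{(n)})^2\,d\Pi.$$

**Lemma 9.** *Let $\phi_x$, $x_0\le x\le t$, be bounded non-negative functions, increasing and right-continuous in $x$. For every $\epsilon\ge0$,*

$$\mathrm E\sup_x(|Z(\phi_x)|-\epsilon)_+^2\le4\,\mathrm E(|Z(\phi_t)|-\epsilon)_+^2.$$

**Proof.** Give each $\gamma\in\Phi$ with $\phi_t^{(n)}(\gamma)>0$ an independent mark $x_\gamma\in[x_0,t]$ with distribution function $\phi_x^{(n)}(\gamma)/\phi_t^{(n)}(\gamma)$. By the marking theorem, the process

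$$\sigma^2\sum_\gamma\phi_t^{(n)}(\gamma)\mathbf 1\{x_\gamma\le x\}-P(\phi_x)$$

is centred and has independent increments. Its terminal value is $Z(\phi_t)$, and its conditional mean given $\Phi$ is $Z(\phi_x)$. Apply the inequalities of Jensen and Doob. □

**Lemma 10.** *For almost every $\mathcal W$, the processes $\bar Z_\delta/\sigma$ converge weakly in the uniform norm, jointly with $Z(\phi)/\sigma$ for finitely many given bounded $\phi$. The variances converge as well. The limit is a tight centred Gaussian process $\mathbb G$ with covariance*

$$\Sigma(\phi,\varphi)=\lambda\,\mathrm E\iint(\phi^{(\infty)}\varphi^{(\infty)})([0,x,\theta])\,dF(x)\,dJ(\theta),$$

*where this expectation is over $\mathcal W$.*

**Proof.** Cover a segment by unit segments. Minkowski's inequality, (B2) and the finite variance of $F$ then give $\Sigma(1,1)<\infty$.

Call a segment *good* if its length and $\mathsf n(\gamma)$ are both at most $L$. The contributions of good segments to $Z(\phi)/\sigma$ are uniformly $O(\sigma)$. The covariances of their sums converge almost surely, by the ergodic theorem applied to the starting points; only starting points within distance $L$ of $\partial B_n$ give a boundary error. These sums are therefore asymptotically normal.

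For any other segment meeting $B_n$, let $\mathsf n'$ count its pieces in $\mathcal W$ that start in $B_n$. Since $B_n$ is convex,

$$(\phi^{(n)})^2\le\|\phi\|^2(1+\mathsf n')^2\le2\|\phi\|^2(1+\mathsf n'\mathsf n).$$

The $\Pi$-integral of $\mathsf n'\mathsf n$ over these segments is the mass that a stationary ergodic random measure gives to $B_n$. Its intensity tends to zero as $L\to\infty$, because $\Sigma(1,1)<\infty$. As for the term 1, the segments longer than $L$ that meet $B_n$ have measure at most $\lambda\int_L^\infty(n^2+2nx)\,dF$. The shorter ones with $\mathsf n>L$ start in $B_{n+2L}$, and the ergodic theorem applies to them. So the upper limit of the variance of the omitted part vanishes as $L\to\infty$. This proves convergence of covariances and of finite-dimensional distributions for any countable family of functions $\phi$.

For tightness, fix a type and a number $\eta>0$. For a set $I$ of lengths, let $\phi_I$ be the indicator of the pieces of that type with length in $I$. Then $\Sigma(\phi_I,\phi_I)\le\Sigma(\phi_I,1)$, and the right-hand side is a finite measure in $I$. Partition $(0,\infty)$ into finitely many points and open intervals, the intervals having measure at most $\eta$. By Lemma 9 and the convergence of second moments, the upper limiting probability that $\bar Z_\delta/\sigma$ oscillates by more than $4\epsilon$ on one of the intervals is at most

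$$\frac4{\epsilon^2}\sum_I\mathrm E(|\mathbb G(\phi_I)|-\epsilon)_+^2\le\frac{12}{\epsilon^4}\sum_I\Sigma(\phi_I,\phi_I)^2\le\frac{12\,\eta\,\Sigma(1,1)}{\epsilon^4}.$$

Let $\eta\to0$ along a sequence, so that only countably many functions are involved. The finite-partition criterion for asymptotic tightness (van der Vaart and Wellner 1996, Theorem 1.5.6) completes the proof. □
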